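# A SHORT PROOF OF THE LINEAR STABILITY THEOREM FOR SHRINKING DIMER DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinking dimer dynamics (SDD) of Zhang and Du searches for a saddle point of an energy and for its unstable direction at the same time. Their main theorem identifies the linearly stable steady states with the index-1 saddle points, paired with their unit unstable directions. We give a short proof in the original Hilbert space setting, for all relaxation constants and dimer centers. We assume that the dimer length decays at a linear rate, that the linearization exists, and that the Hessian has a nonempty resolvent set, which is automatic in finite dimensions. The proof rests on one observation: up to relaxation constants, every decay rate of the rotation equation is the sum of two decay rates of the translation equation. The rotation therefore needs no stability analysis of its own. In finite dimensions, the same observation characterizes local exponential stability when the Hessian is only Lipschitz, and gives the step size condition for the explicit Euler scheme.

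**Key words.** saddle point search, shrinking dimer dynamics, gentlest ascent dynamics, linear stability, Householder reflection

**AMS subject classifications.** 37M05, 37N30, 34D20, 65P99

## 1. Introduction.

The rates of nucleation, chemical reactions, and other rare events are governed by index-1 saddle points of an energy, that is, critical points whose Hessian has one simple negative eigenvalue and otherwise only positive eigenvalues. Such points can be computed by relaxing a path between two minima, as in the string method [3], or by moving a single state together with a direction, as in the gentlest ascent method [2] and the dimer method [7].

Methods of the second kind have continuous counterparts. E and Zhou [4] introduced the gentlest ascent dynamics and determined its linearly stable fixed points. Zhang and Du [13] introduced the shrinking dimer dynamics (SDD), which replaces the Hessian by a difference of forces across a dimer whose length tends to zero. Their main result [13, Theorem 2.1] is that the linearly stable steady states of the SDD correspond exactly to the index-1 saddle points.

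The proofs of this equivalence that we know follow the plan of [4]. The Jacobian is written out and is found to be block triangular at a steady state, because the force vanishes there. The translation block and the rotation block are then each diagonalized against the eigenvectors of the Hessian, and the two resulting sets of sign conditions are combined. The same plan serves for nongradient systems [6], saddles of higher index [10, 12], and constrained problems [8].

Shorter arguments exist for the stability of a given index-1 saddle, and they are the closest to ours. Gould, Ortner, and Packwood [5, Theorem 3] treat an iteration with fixed dimer length. They leave the coupling block unspecified and use the definiteness of each of the two diagonal blocks. Levitt and Ortner [9, Lemma 1] need only the definiteness of the reflected Hessian, but for an idealized dynamics with no rotation equation. In another direction, Shi, Zhang, Zheng, and Zhu [11] recently proved the exponential stability of high-index saddle dynamics without using the Jacobian. Their estimates are longer, and they yield explicit basins of attraction.

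In this paper, we show that the reflected Hessian alone decides the stability of the full SDD, in both directions. Let $A$ be the Hessian at a steady state, let $Av^*=\lambda v^*$, and put $B=(I-2v^*v^{*T})A$. The translation block is $B$, the rotation block is $B-\lambda I$, and $-\lambda$ is itself an eigenvalue of $B$. Thus a stable translation forces a stable rotation. The relation between the two blocks can be read off from the formulas in [13], but it is not used there, and we have not seen it used in this way elsewhere.

Our proof is still a linearization argument, and it takes the triangular form from [4, 13] and the treatment of the coupling from [5]. It is simpler because the second diagonalization and the second set of sign conditions disappear. It also needs no basis of eigenvectors and no derivative of the dimer difference quotient. Section 2 gives the assumptions and the proof, followed by a finite-dimensional nonlinear version. Section 3 treats the Euler scheme, and section 4 concludes.

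## 2. The dynamics and its steady states.

We first recall the system and fix the assumptions. We then prove the theorem and discuss energies that are too rough to admit a linearization.

### 2.1. Formulation and assumptions.

Let $\mathcal H\subset\mathcal L\subset\mathcal H^*$ be real Hilbert spaces, with $\mathcal H$ densely and compactly embedded in $\mathcal L$. This includes the case $\mathcal H=\mathcal L=\mathbb R^d$. We write $\|\cdot\|$ for the norm of $\mathcal L$ and $v^Ty$ for the pairing of $v\in\mathcal H$ with $y\in\mathcal H^*$. Set

$$
\mathcal Q_v=I-2vv^T,\qquad \mathcal P_v=I-vv^T .
$$

Let $E\in C^2(\mathcal H)$ have gradient $\nabla E$ and symmetric Hessian $H_E(x):\mathcal H\to\mathcal H^*$. Let $\Gamma\in C^2[0,\infty)$ be such that $\Gamma'$ vanishes exactly at $0$ and $\gamma:=\Gamma''(0)>0$.

Fix $\alpha\in[1,2]$. A dimer with length $l\ge0$, center $x$, and orientation $v$ has endpoints $x_1=x+(\alpha-1)lv$ and $x_2=x+(\alpha-2)lv$. Define

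$$
G=(2-\alpha)\nabla E(x_1)+(\alpha-1)\nabla E(x_2),\qquad
D=\int_{\alpha-2}^{\alpha-1}H_E(x+slv)\,v\,ds. \tag{2.1}
$$

For $l>0$ we have $D=(\nabla E(x_1)-\nabla E(x_2))/l$, so in the notation of [13], $G=-F_\alpha$ and $D=(F_2-F_1)/l$. With constants $\mu_1,\mu_2,\mu_3>0$, the SDD is

$$
\begin{cases}
\mu_3\dot l=-\Gamma'(l),\\
\mu_1\dot x=-\mathcal Q_vG,\\
\mu_2\dot v=-\mathcal P_vD.
\end{cases} \tag{2.2}
$$

We list the length first because this order makes the linearization triangular. The only property of (2.1) needed for the main theorem is

$$
G=\nabla E(x),\qquad D=H_E(x)v\qquad\text{when } l=0. \tag{2.3}
$$

As in [13], the orientation of a steady state is a unit vector, and a steady state is *linearly stable* if all eigenvalues of the linearized system have negative real part. Spectral notions refer to the complexified spaces. At a steady state $(l^*,x^*,v^*)$ we assume the following.

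- **(A1)** The system (2.2) has a linearization $J$, one-sided in $l$. This holds, for example, if $E\in C^3$.
- **(A2)** The operator $H_E(x^*)-\zeta I:\mathcal H\to\mathcal H^*$ is invertible for at least one $\zeta\in\mathbb C$.

These make explicit what is used in [13], where a Jacobian is formed and its spectrum is treated as a list of eigenvalues. Assumption (A2) always holds in $\mathbb R^d$. It also holds if the Hessian is invertible, or if it satisfies Gårding's inequality, the usual condition for the well-posedness assumed in [13]. We return to both assumptions after the proof. Unlike [13], we do not exclude zero eigenvalues of the Hessian in advance.

We use one standard fact, which is elementary for matrices.

> **(T)** Under (A2), let $J$ be block lower triangular, with each diagonal block either a scalar or a nonzero multiple of $H_E(x^*)$ plus a compact operator. Then the spectrum of $J$ consists of eigenvalues, and these are exactly the eigenvalues of the diagonal blocks.

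To verify it, recall the Fredholm alternative [1, Chapter 6]: a compact perturbation of an invertible operator is invertible or has a nonzero kernel. Since $I:\mathcal H\to\mathcal H^*$ is compact, this applies to each diagonal block of $J-\zeta I$. If all these blocks are invertible, forward substitution inverts $J-\zeta I$. Otherwise, take a kernel vector of the last noninvertible block, set the earlier components to zero, and find the later ones by forward substitution. The result is an eigenvector of $J$.

### 2.2. Characterization of linearly stable steady states.

We now prove [13, Theorem 2.1], treating necessity and sufficiency together.

**THEOREM 2.1.** *In the setting of section 2.1, let $\mu_1,\mu_2,\mu_3>0$, and assume (A1) and (A2) at the steady states of (2.2). A triple $(l^*,x^*,v^*)$ with $\|v^*\|=1$ is a linearly stable steady state if and only if*

1. *$E$ has an index-1 saddle point at $x^*$;*
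2. *$v^*$ is an eigenvector for the negative eigenvalue of $H_E(x^*)$;*
3. *$l^*=0$.*

*Proof.* Put $A=H_E(x^*)$ and $\lambda=v^{*T}Av^*$. By (2.3) and $\mathcal Q_{v^*}^2=I$, the triple is a steady state exactly when

$$
l^*=0,\qquad \nabla E(x^*)=0,\qquad Av^*=\lambda v^*. \tag{2.4}
$$

Conditions 1–3 also imply (2.4), so we may assume it. Consider the symmetric operator

$$
B=\mathcal Q_{v^*}A=A-2\lambda v^*v^{*T}.
$$

Both $A$ and $B$ preserve the splitting into $\operatorname{span}\{v^*\}$ and its orthogonal complement. They agree on the complement, while $Bv^*=-\lambda v^*$. Hence

$$
\text{conditions 1–3 hold}\iff\text{every eigenvalue of }B\text{ is positive}. \tag{2.5}
$$

The first right-hand side of (2.2) does not depend on $(x,v)$, and the second vanishes at $(0,x^*,v)$ for every $v$. So $J$ is block lower triangular. By (2.3), its diagonal blocks are, up to the factors $-1/\mu_i$, the derivatives of

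$$
l\mapsto\Gamma'(l),\qquad x\mapsto\mathcal Q_{v^*}\nabla E(x),\qquad v\mapsto Av-(v^TAv)v .
$$

The first two derivatives are $\gamma$ and $B$. The third is

$$
\eta\mapsto A\eta-2(v^{*T}A\eta)v^*-\lambda\eta=(B-\lambda I)\eta. \tag{2.6}
$$

By (T), the eigenvalues of $J$ are $-\gamma/\mu_3$ and the numbers $-\beta/\mu_1$ and $-(\beta-\lambda)/\mu_2$, where $\beta$ runs over the eigenvalues of $B$. Each $\beta-\lambda=\beta+(-\lambda)$ is a sum of two eigenvalues of $B$. Therefore all eigenvalues of $J$ are negative if and only if all eigenvalues of $B$ are positive. Now apply (2.5). ∎

We add four comments, none of which is needed for the proof.

First, the blocks on and above the diagonal exist as partial derivatives for every $C^2$ energy, and no other block was used. If (A1) fails, the theorem thus remains true with any bounded operators placed below the diagonal.

Second, (A2) costs nothing if stability and index are defined through the whole spectrum rather than through eigenvalues. At an index-1 saddle in that sense, $A$ is invertible. At a stable steady state in that sense, $J$ is invertible, so $B$ is onto. By symmetry $B$ is then one-to-one, and $A=\mathcal Q_{v^*}B$ is invertible. Either side of the equivalence therefore implies (A2).

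Third, one may prefer to perturb $v$ only along the unit sphere. This removes the eigenvector $v^*$ from the rotation block and leaves the conclusion unchanged, because that block never imposes a condition.

Fourth, the order of the variables matters. For $E\in C^3$, differentiating (2.1) at the steady state gives

$$
\partial_l(\mathcal P_vD)=\left(\alpha-\tfrac32\right)\mathcal P_{v^*}\nabla^3E(x^*)[v^*,v^*].
$$

This entry is displayed as zero in [13], but it need not vanish when $\alpha\ne3/2$. With $l$ listed first, it lies below the diagonal and has no effect on the theorem.

### 2.3. Nonlinear stability with a Lipschitz Hessian.

The regularity stated in [13] is Lipschitz continuity of the Hessian, which does not guarantee (A1). In finite dimensions, the characterization still holds for the nonlinear system itself. The sufficiency part below is a result of the same kind as those in [5, 11], and we prove it by the usual weighted Lyapunov function.

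Write $w=(l,\xi,\eta)=(l,x-x^*,v-v^*)$. The steady state is *locally exponentially stable* if there are $K,c>0$ such that every solution with $\|w(0)\|$ small enough exists for $t\ge0$ and satisfies $\|w(t)\|\le Ke^{-ct}\|w(0)\|$.

**THEOREM 2.2.** *Let $\mathcal H=\mathbb R^d$ and let $H_E$ be locally Lipschitz. A steady state of (2.2) with $\|v^*\|=1$ is locally exponentially stable if and only if conditions 1–3 of Theorem 2.1 hold.*

*Proof.* The statements (2.4)–(2.6) do not use (A1). We have $\nabla E(x^*+y)=Ay+O(\|y\|^2)$ and $(2-\alpha)x_1+(\alpha-1)x_2=x$, so $G=A\xi+O(\|w\|^2)$. Also $D=Av+O(l+\|\xi\|)$ by (2.1). Together with (2.6), this gives

$$
\begin{cases}
\mu_3\dot l=-\gamma l+o(l),\\
\mu_1\dot\xi=-B\xi+O(\|w\|^2),\\
\mu_2\dot\eta=-(B-\lambda I)\eta+O(l+\|\xi\|)+O(\|w\|^2).
\end{cases} \tag{2.7}
$$

For necessity, suppose that the steady state is locally exponentially stable and that $Bu=\beta u$ with $\|u\|=1$ and $\beta\le0$. Start from $w(0)=(\delta,\delta u,0)$ with $\delta>0$ small. The second equation of (2.7) yields

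$$
e^{\beta t/\mu_1}u^T\xi(t)=\delta+\int_0^t e^{\beta s/\mu_1}O(\|w(s)\|^2)\,ds=\delta+O(\delta^2),
$$

uniformly in $t$. The left-hand side tends to zero as $t\to\infty$, which is impossible for small $\delta$. So $B$ is positive definite, and (2.5) applies.

For sufficiency, use (2.5) to choose $m\in(0,\gamma]$ with $B\ge mI$. Since $-\lambda>0$, also $B-\lambda I\ge mI$. For $\varepsilon>0$, set

$$
V=\mu_3l^2+\mu_1\|\xi\|^2+\varepsilon^2\mu_2\|\eta\|^2,\qquad N=l^2+\|\xi\|^2+\varepsilon^2\|\eta\|^2 .
$$

By (2.7), there is a constant $C>0$, independent of $\varepsilon$, such that

$$
\tfrac12\dot V\le-mN+C\varepsilon^2(l+\|\xi\|)\|\eta\|+o(\|w\|^2)\le-(m-C\varepsilon)N+o(\|w\|^2).
$$

Fix $\varepsilon=m/(2C)$. Then $V$, $N$, and $\|w\|^2$ are comparable, and $\dot V\le-2cV$ near $w=0$ for some $c>0$. Small sublevel sets of $V$ are therefore forward invariant, and $w$ decays exponentially in them. ∎

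## 3. Time discretization.

The same operator governs the Euler scheme of [13]. Take $\mathcal H=\mathbb R^d$ and $\Gamma(l)=l^2/2$, and let $G^n$ and $D^n$ be the values of (2.1) at the $n$th iterate. For $\Delta t>0$, the scheme reads

$$
l^{n+1}=\frac{l^n}{1+\Delta t/\mu_3},\qquad
x^{n+1}=x^n-\frac{\Delta t}{\mu_1}\mathcal Q_{v^n}G^n,\qquad
v^{n+1}=v^n-\frac{\Delta t}{\mu_2}\mathcal P_{v^n}D^n. \tag{3.1}
$$

Its fixed points are the steady states of (2.2). The next statement combines Theorems 3.1 and 3.2 of [13].

**THEOREM 3.1.** *Let $(0,x^*,v^*)$ be a steady state with $\|v^*\|=1$ that satisfies (A1). Let $\lambda=v^{*T}H_E(x^*)v^*$, and let $|\lambda|_M$ be the spectral radius of $H_E(x^*)$. The Jacobian of (3.1) at this point has spectral radius less than $1$ if and only if conditions 1–3 of Theorem 2.1 hold and*

$$
\Delta t<\min\left\{\frac{2\mu_1}{|\lambda|_M},\ \frac{2\mu_2}{|\lambda|_M-\lambda}\right\}. \tag{3.2}
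$$

*Proof.* As before, the Jacobian is block lower triangular. Its eigenvalues are $(1+\Delta t/\mu_3)^{-1}$, $1-\Delta t\,\beta/\mu_1$, and $1-\Delta t(\beta-\lambda)/\mu_2$, where $\beta$ runs over the eigenvalues of $B$. They are all less than $1$ exactly when every $\beta$ is positive, which is conditions 1–3 by (2.5). In that case the largest $\beta$ is $|\lambda|_M$, and they all exceed $-1$ exactly when (3.2) holds. ∎

## 4. Conclusion.

Under the assumptions of section 2.1, the linear stability of the SDD is equivalent to the positivity of one symmetric operator, the reflected Hessian. The reason is identity (2.6). Differentiating the quadratic form $v^TAv$ in the rotation equation produces the same Householder reflection that drives the translation equation, along with a shift that is favorable whenever the translation is stable.

The results are local, and the nonlinear and discrete statements have been proved only in finite dimensions. The argument also relies on the symmetry of the Hessian, so it does not cover the nongradient dynamics of [4, 6].

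## REFERENCES

[1] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, New York, 2011.

[2] G. M. Crippen and H. A. Scheraga, *Minimization of polypeptide energy XI. The method of gentlest ascent*, Arch. Biochem. Biophys., 144 (1971), pp. 462–466.

[3] W. E, W. Ren, and E. Vanden-Eijnden, *String method for the study of rare events*, Phys. Rev. B, 66 (2002), 052301.

[4] W. E and X. Zhou, *The gentlest ascent dynamics*, Nonlinearity, 24 (2011), pp. 1831–1842.

[5] N. Gould, C. Ortner, and D. Packwood, *An efficient dimer method with preconditioning and linesearch*, arXiv:1407.2817, 2014.

[6] S. Gu and X. Zhou, *Simplified gentlest ascent dynamics for saddle points in non-gradient systems*, arXiv:1807.00654, 2018.

[7] G. Henkelman and H. Jónsson, *A dimer method for finding saddle points on high dimensional potential surfaces using only first derivatives*, J. Chem. Phys., 111 (1999), pp. 7010–7022.

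[8] Y. Hu and L. Grazioli, *Constrained dynamics for searching saddle points on embedded Riemannian submanifolds of Euclidean space*, arXiv:2601.03931, 2026.

[9] A. Levitt and C. Ortner, *Convergence and cycling in walker-type saddle search algorithms*, arXiv:1607.08875, 2016.

[10] Y. Luo, X. Zheng, and L. Zhang, *Accelerated high-index saddle dynamics method for searching high-index saddle points*, arXiv:2310.04656, 2023.

[11] B. Shi, L. Zhang, X. Zheng, and S. Zhu, *Asymptotic stability of high-index saddle dynamics*, arXiv:2611.09049, 2026.

[12] J. Yin, L. Zhang, and P. Zhang, *High-index optimization-based shrinking dimer method for finding high-index saddle points*, SIAM J. Sci. Comput., 41 (2019), pp. A3576–A3595.

[13] J. Zhang and Q. Du, *Shrinking dimer dynamics and its applications to saddle point search*, SIAM J. Numer. Anal., 50 (2012), pp. 1899–1921.
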